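# Optimality of the Frequency Principle for General Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frequency Principle (F-Principle) is the observation that neural networks fit low frequencies before high ones. For networks of any size with activations in $W^{k,\infty}_{\rm loc}$, Luo, Ma, Xu and Zhang proved an estimate for each of three stages of training. We determine how far these estimates can be improved. Their intermediate-stage estimate implies that halving the error through frequencies above $\eta$ takes time at least $c\eta^{2k-2}$. For $k\ge3$, we prove that a regularly varying function $S(\eta)$ is the order of this time on some bounded trajectory if and only if $\int^\infty\eta^{2k-3}/S(\eta)\,d\eta<\infty$. The fastest speeds are attained by $k+3$ neurons, from an open set of initializations. In the final stage, for $C^k$ activations, loss decay $O(t^{-k/(k-1)})$ keeps the error at bounded frequencies, even at a degenerate minimizer. Under any weaker decay bound, the error can visit any prescribed sequence of frequencies. At a non-degenerate minimizer, the known exponent $k-1$ for the loss improves to exactly $2k-2$. The initial-stage exponents cannot be improved.

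## 1 Introduction

Deep Neural Networks (DNNs) can represent highly oscillatory functions, but gradient-based training usually finds the smooth part of a target first. This behavior is called the *Frequency Principle* (F-Principle), or spectral bias [2, 3]; see [4] for a survey. It is best understood when training is essentially linear, as in the kernel regime [5, 6] or for a fixed basis [7]. For nonlinear training at finite width, Zhang et al. [8] bound from below the time that a shallow ReLU network needs to correct a mode, and Zhai [9] exhibits violations of the principle for shallow ReLU networks on the sphere.

The theory of Luo, Ma, Xu and Zhang [1] covers every depth and width. They assume that the activations have $k$ locally bounded derivatives and that the parameters stay bounded. They then show that frequencies above $\eta$ account for a polynomially small share of the progress of training. Their central estimate concerns a period $[T_1,T_2]$ in which the error is halved, and bounds this share by $C\sqrt{T_2-T_1}\,\eta^{-(k-1)}$. They obtain bounds uniform in time when training converges to a non-degenerate minimizer. This leaves open whether the square root is needed, whether the exponents are right, and what can replace non-degeneracy. The constants in [1] may depend on the network and on the trajectory. An example that settles these questions must therefore handle arbitrarily high frequencies along *one trajectory of one finite network*. To our knowledge, no example matching the estimates of [1] has been given.

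In this work we construct such examples and prove upper bounds that meet them. In the initial stage, both exponents of [1] are optimal. In the intermediate stage, which is our main result, an integral test decides which speeds of learning are possible. In the final stage, non-degeneracy can be replaced by a convergence rate, and the critical rate is $t^{-k/(k-1)}$. In summary, regularity imposes a precise speed limit on the learning of high frequencies, but it imposes no order on them.

The main example makes several neurons merge, so that the error becomes a finite difference with a shrinking step. The closest earlier mechanism is that of Xu and Du [10], where merging ReLU neurons cause a $t^{-3}$ loss decay. A static relative is the failure of Bernstein's inequality for ReLU networks [11]. Purpose-built activations appear in approximation theory [12], and purpose-built models for gradient flow in [13]. We hold the neurons in formation using parallel redrawings of a graph, a notion from rigidity theory [14]. In the final stage we use Łojasiewicz's bound on the length of a trajectory [15].

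## 2 Preliminaries

We recall the setting of [1] and prove two regularity results. Throughout, $k\ge2$ is an integer; for $k=1$ the intermediate- and final-stage theorems of [1] make no assertion.

### 2.1 Deep Neural Networks

Let $h^{(0)}(x)=x\in\mathbb R^d$. A network with $H-1$ hidden layers is given by
$$h^{(l)}_i=\sigma^{(l)}_i\big(W_i^{(l)}\cdot h^{(l-1)}+b_i^{(l)}\big)\quad(1\le l<H),\qquad h^{(H)}=W^{(H)}\cdot h^{(H-1)}+b^{(H)}.$$
The vector $\theta\in\mathbb R^N$ collects all weights and biases. Fix a compactly supported cutoff $\chi\ge 0$ that equals $1$ on the domain of interest $\Omega$, and set
$$h=\chi h^{(H)},\qquad f=\chi f_{\rm target},\qquad r=h-f.$$

### 2.2 Loss Function and Training Dynamics

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$, and $\hat u(\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx$. The projection onto the frequencies $|\xi|>\eta$ is $Q_\eta$. For real $m\ge0$, the space $W^{m,2}$ has the norm $\|u\|_{(m)}=\|(1+|\xi|^2)^{m/2}\hat u\|$. Thus
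$$\|Q_\eta u\|\le\eta^{-m}\|u\|_{(m)}.\tag{1}$$

Given a population density $\rho$, put $h_\rho=h\sqrt\rho$, $r_\rho=r\sqrt\rho$, and
$$L=\|r\|^2,\qquad L_\rho=\|r_\rho\|^2,\qquad \tilde L_\rho=\int\ell(r)\rho\,dx.$$
The *$L^2$ dynamics* is $\dot\theta=-\nabla L_\rho$, and the *general dynamics* is $\dot\theta=-\nabla\tilde L_\rho$. We abbreviate $L(\theta(t))$ to $L(t)$. The Jacobian $J(\theta):\mathbb R^N\to L^2$ is defined by $J(\theta)v=v\cdot\nabla_\theta h$.

Positive constants $c,C$ may depend on the problem and on the trajectory, but not on time or frequency. The symbol $\asymp$ means equality up to such constants.

### 2.3 Assumptions

The following are the hypotheses of [1].

**Assumption 1 (regularity).** The functions $\chi$, $f_{\rm target}$ and $\sigma_i^{(l)}$ belong to $W^{k,\infty}_{\rm loc}$, and $\rho$ is bounded.

**Assumption 2 (bounded trajectory).** The trajectory is not constant, and $|\theta(t)|\le R$ for all $t\ge0$.

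**Assumption 3 ($L^2$ loss).** $\sqrt\rho\in W^{k,\infty}_{\rm loc}$.

**Assumption 4 (general loss).** The function $\ell\ge0$ is $C^2$, and $C^{-1}\ell'(z)^2\le\ell(z)\le Cz^2$ near $z=0$.

All our examples have the following form.

**Definition 1.** A *test problem* has $d=1$, one hidden layer, a single activation $\sigma\in C^k$, a target in $C^k$, the loss $\ell(z)=z^2$, and a trajectory satisfying Assumption 2. Its cutoff is a fixed smooth even function $0\le\chi\le1$, equal to $1$ on $\Omega=(-\frac14,\frac14)$ and supported in $(-\frac13,\frac13)$. Its density has a smooth square root and equals $1$ on $(-\frac13,\frac13)$.

In a test problem we write $h^{(2)}=b_{\rm out}+\sum_i a_i\sigma(w_ix+b_i)$, and all these parameters are trained. Assumptions 1–4 hold and $L=L_\rho=\tilde L_\rho$. Both dynamics read $\dot\theta=-2J^Tr$.

### 2.4 Regularity

**Lemma 1.** *Suppose that Assumption 1 holds, and let $\theta$ range over a ball. Then $\nabla_\theta h$ is Lipschitz in $\theta$, uniformly in $x$. For $1\le n\le k-1$, the derivative $\nabla^n_\theta h$ is bounded in $W^{k-n,2}$ and is Lipschitz in $\theta$ with values in $W^{k-n-1,2}$. Under Assumption 3 the same holds for $h_\rho$.*

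*Proof.* The class $W^{k,\infty}_{\rm loc}$ consists of the functions whose derivatives up to order $k-1$ are locally Lipschitz. It is closed under sums, products and compositions. Hence it contains $h^{(H)}$ as a function of $(x,\theta)$. Now multiply by the compactly supported function $\chi$ or $\chi\sqrt\rho$. ∎

In particular both flows have unique solutions. A nonconstant trajectory never meets a critical point, so its loss stays positive.

Define the *frequency envelope* of a trajectory by
$$\mathcal E(\eta)=\sup_{t\ge0}\|Q_\eta\nabla_\theta h(\cdot,\theta(t))\|.$$
Lemma 1 gives $\mathcal E(\eta)\le C\eta^{1-k}$, which is the bound used in [1]. The next lemma shows that it cannot be attained at every scale, even though the supremum is taken separately at each scale.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold, and that $k\ge3$ or $H=2$. Then*
$$\int_1^\infty\eta^{2k-3}\mathcal E(\eta)^2\,d\eta<\infty.\tag{2}$$

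*Proof.* Call a family $(g_\theta)_{|\theta|\le R}$ *tame* if it is bounded in $L^2\cap L^\infty$ and $e(\eta)=\sup_\theta\|Q_\eta g_\theta\|$ satisfies (2). By (1), a family bounded in $W^{k,2}\cap L^\infty$ is tame. Sums of tame families are tame.

Products are tame as well. Let $V$ be a rescaled smooth Fourier multiplier with values in $[0,1]$, equal to $1$ for $|\xi|\le\eta$ and to $0$ for $|\xi|\ge2\eta$. It is bounded on $L^\infty$ uniformly in $\eta$, and $Q_{4\eta}(Vg_1\,Vg_2)=0$. Therefore
$$\|Q_{4\eta}(g_1g_2)\|\le\|g_1g_2-Vg_1\,Vg_2\|\le C\big(\|Q_\eta g_1\|+\|Q_\eta g_2\|\big).$$

Take $\zeta\in C_c^\infty$ equal to $1$ on the support of $\chi$. By the chain rule, each component of $\nabla_\theta h$ is a sum of products of weights and of the functions $\chi$, $\zeta h_i^{(l)}$ and $\zeta u(z)$. Here $z$ is a preactivation, bounded in $W^{k,\infty}_{\rm loc}$, and $u\in W^{k-1,\infty}(\mathbb R)$ is a compactly supported truncation of some $(\sigma_i^{(l)})'$. It remains to show that $\zeta u(z)$ is tame. Let $e$ denote its envelope.

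We claim that for $1\le n\le k$ and $v\in C^n\cap W^{n,2}(\mathbb R)$,
$$\|\zeta v(z)\|_{(n)}\le C\|v\|_{(n)}.\tag{3}$$
When we differentiate, the terms containing $v^{(i)}(z)$ with $i<n$ are controlled by $\|v^{(i)}\|_{L^\infty}\le C\|v\|_{(n)}$. The remaining term is at most $C|\zeta\,v^{(n)}(z)||\nabla z|$. With $G(y)=\int_{-\infty}^y|v^{(n)}|^2$, we have
$$\int\zeta^2|v^{(n)}(z)|^2|\nabla z|^2dx=-\int G(z)\operatorname{div}(\zeta^2\nabla z)\,dx\le C\|v^{(n)}\|^2.$$
This proves (3).

Let $k\ge3$. Apply (3) to $u-Q_\eta u$ with $n=k$, and to $Q_\eta u$ with $n=k-2$. By (1),
$$e(\eta)\le C\eta^{-k}\|u-Q_\eta u\|_{(k)}+C\eta^{2-k}\|Q_\eta u\|_{(k-2)}.$$
By Fubini's theorem, $\int_1^\infty\eta^{2k-3}e(\eta)^2d\eta$ is at most
$$C\int|\hat u(\xi)|^2\Big[(1+\xi^2)^k\int_{\max(1,|\xi|)}^\infty\frac{d\eta}{\eta^3}+(1+\xi^2)^{k-2}\int_0^{|\xi|}\eta\,d\eta\Big]d\xi\le C\|u\|_{(k-1)}^2.$$

Finally let $k=H=2$, so that $z=w\cdot x+b$. The case $w=0$ is trivial. Otherwise put $\lambda=\eta/(2|w|)$. The function $(u-Q_\lambda u)(z)$ is bounded by $\|\hat u\|_{L^1}$ and has spectrum in $|\xi|\le\eta/2$. It therefore contributes at most $C\|Q_{\eta/2}\zeta\|\le C\eta^{-2}$ to $e(\eta)$. The rest satisfies
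$$\|\zeta\,(Q_\lambda u)(z)\|^2\le\frac C{|w|}\|Q_\lambda u\|^2\le\frac C\eta\int_{|\xi|>\eta/(2R)}|\xi||\hat u|^2d\xi.$$
Multiplying by $\eta$ and integrating in $\eta$ gives at most $C\|u\|_{(1)}^2$. ∎

## 3 Main Results

We first fix the quantities that measure the F-Principle, then state one theorem for each stage and discuss them.

### 3.1 Characterization of F-Principle

Let $L^+_\eta=\|Q_\eta r\|^2$, $L^-_\eta=L-L_\eta^+$ and $L^+_{\rho,\eta}=\|Q_\eta r_\rho\|^2$. Following [1], the *loss ratio* and the *output ratio* are
$$\frac{|\dot L^+_{\rho,\eta}|}{|\dot L_\rho|}\qquad\text{and}\qquad\frac{\|Q_\eta\dot h\|}{\|\dot h\|}.$$
On bounded time intervals, [1, Theorem 1] bounds them by $C\eta^{-(2k-1)}$ and $C\eta^{-(k-1)}$, respectively. If $\theta(t)$ converges to a zero of the loss with positive definite Hessian, called a *non-degenerate global minimizer*, then [1, Theorem 3] bounds both by $C\eta^{-(k-1)}$ for all time.

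A *halving period* is an interval $[T_1,T_2]$ with $L(T_2)\le\frac12L(T_1)$. On every such period, [1, Theorem 2] gives
$$\mathcal R_\eta(T_1,T_2):=\frac{\int_{T_1}^{T_2}|\dot L_\eta^+|\,dt}{\int_{T_1}^{T_2}|\dot L|\,dt}\le C\sqrt{T_2-T_1}\;\eta^{-(k-1)}.\tag{4}$$

We define the *learning time* of a trajectory at frequency $\eta$ by
$$\tau(\eta)=\inf\big\{T_2-T_1:\ [T_1,T_2]\text{ is a halving period with }\mathcal R_\eta(T_1,T_2)\ge\tfrac12\big\},$$
with $\inf\emptyset=\infty$. Thus (4) implies $\tau(\eta)\ge c\eta^{2k-2}$. We say that the error is *localized at* $\lambda(t)$ if
$$\lim_{M\to\infty}\ \limsup_{t\to\infty}\ \frac{L^-_{\lambda(t)/M}(t)+L^+_{M\lambda(t)}(t)}{L(t)}=0.$$

A continuous function $S:[1,\infty)\to(0,\infty)$ is *regularly varying of index $\nu$* if $S(a\eta)/S(\eta)\to a^\nu$ as $\eta\to\infty$, for every $a>0$. We use two standard facts [16, Chapter 1]. The convergence is locally uniform in $a$. If $\nu>0$, then $S\to\infty$ and $\int_1^\eta S(\lambda)\,d\lambda/\lambda\sim S(\eta)/\nu$ (Karamata's theorem).

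### 3.2 Main Theorems

**Initial Stage**

**Theorem 1 (optimality in the initial stage).** *Let $m_1>2k-1$ and $m_2>k-1$. There is a test problem with one neuron in which, for all $T,C>0$, neither the bound $C\eta^{-m_1}$ on the loss ratio nor the bound $C\eta^{-m_2}$ on the output ratio holds for all $\eta\ge1$ and $t\in(0,T]$.*

**Intermediate Stage**

The possible learning times are determined by the condition
$$\int_1^\infty\frac{\eta^{2k-3}}{S(\eta)}\,d\eta<\infty.\tag{5}$$

**Theorem 2 (integral test in the intermediate stage).** *Let $S$ be regularly varying of index $\nu$.*

*(a) (necessity) Consider the general dynamics under Assumptions 1, 2 and 4. Every halving period satisfies*
$$\mathcal R_\eta(T_1,T_2)\le C\sqrt{T_2-T_1}\;\mathcal E(\eta).\tag{6}$$
*If $k\ge3$ or $H=2$, and if $\tau(\eta)\le CS(\eta)$ for all large $\eta$, then (5) holds.*

*(b) (sufficiency) Suppose that (5) holds. There is a test problem with $\lfloor\nu/2\rfloor+4$ neurons such that, for every initialization in a nonempty open set, $\theta(t)$ converges to a global minimizer and*
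$$\tau(\eta)\asymp S(\eta)\qquad(\eta\to\infty).$$
*Moreover, the error is localized at an increasing function $\lambda(t)$, and as $t\to\infty$,*
$$S(\lambda(t))\asymp t,\qquad L(t)\asymp\frac1{t\,\lambda(t)^2}.\tag{7}$$

**Final Stage**

We compare trajectories by the decay of the loss, or by the Łojasiewicz inequality
$$|\nabla L_\rho(\theta(t))|\ge cL_\rho(t)^{1-\frac1{2s}}\qquad(t\ge0).\tag{8}$$
Convergence to a non-degenerate global minimizer implies (8) with $s=1$. For $s>1$, (8) implies $L_\rho(t)=O(t^{-s/(s-1)})$.

**Theorem 3 (critical rate in the final stage).** *In (a) and (c), consider the $L^2$ dynamics under Assumptions 1–3.*

*(a) (at the critical rate) If the activations are $C^k$ and $L_\rho(t)=O(t^{-k/(k-1)})$, then*
$$\lim_{\eta\to\infty}\ \sup_{t\ge0}\ L^+_{\rho,\eta}(t)/L_\rho(t)=0.\tag{9}$$

*(b) (at any slower rate) Let $G(t)\to\infty$, and let $\eta_1,\eta_2,\dots\ge1$ be any sequence. There is a test problem with one neuron in which $\theta(t)$ converges and $L(t)\le G(t)\,t^{-k/(k-1)}$ for large $t$. Its error is localized at a continuous function $\lambda(t)$ that takes the values $\eta_1,\eta_2,\dots$ at times $t_1<t_2<\cdots\to\infty$. In particular, (9) fails if the sequence is unbounded.*

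*(c) (at faster rates) Suppose that $L_\rho(t)=O(t^{-s/(s-1)})$ with $1<s<k$, or that (8) holds with $1\le s<k$. Then for all $t$ and $\eta$,*
$$L^+_{\rho,\eta}\le C\eta^{-2(k-s)}L_\rho.\tag{10}$$
*Under (8) we also have $\|Q_\eta\dot h_\rho\|\le C\eta^{-(k-s)}\|\dot h_\rho\|$. Under (8) with $s=1$, the loss ratio is at most $C\eta^{-(2k-2)}$.*

*(d) (optimal exponents) For every integer $1\le s\le k-1$, there is a test problem satisfying (8) in which the exponent $2(k-s)$ in (10) cannot be increased. For $s=1$, its limit is a non-degenerate global minimizer, and the exponents $2k-2$ for the loss ratio and $k-1$ for the output ratio cannot be increased.*

### 3.3 Discussion and Illustrations

**Intermediate stage.** For $k\ge3$, no network of any depth or input dimension has learning time of order $\eta^{2k-2}\log\eta$. A network with $k+3$ neurons has learning time of order $\eta^{2k-2}\log\eta\,(\log\log\eta)^2$. This logarithmic gain over (4) holds only on average over scales. Corollary 1 below shows that, for every $k\ge2$, neither factor in (4) can be replaced by a function of smaller order.

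**Final stage.** Take $S(\eta)=\eta^{2k-2}\log^2(2\eta)$ in Theorem 2. Then
$$\lambda(t)\asymp(t/\log^2t)^{1/(2k-2)},\qquad L(t)\asymp t^{-k/(k-1)}(\log t)^{2/(k-1)}.$$
So this trajectory misses the critical rate of Theorem 3 by only a logarithm. In the other direction, (10) gives
$$\frac{|L^+_{\rho,\eta}(T_1)-L^+_{\rho,\eta}(T_2)|}{L_\rho(T_1)-L_\rho(T_2)}\le C\eta^{-2(k-s)}$$
whenever $L_\rho$ is halved on $[T_1,T_2]$, however long this takes.

**Scope.** The examples use purpose-built activations. They establish the limits of the hypotheses of [1], and do not give lower bounds for a particular activation such as $\tanh$. We do not prove that (5) is necessary when $k=2$ and $H>2$, or that (10) is optimal for non-integer $s$.

## 4 Proof of Theorems

### 4.1 F-Principle: Initial Stage (Theorem 1)

*Proof of Theorem 1.* Choose $0<\kappa<\frac12$ with $k+2\kappa<\min\{(m_1+1)/2,\ m_2+1\}$. Take $\psi\in C^{k,\kappa}\setminus W^{k+2\kappa,2}$ supported in $[0,\frac18]$, for instance a Weierstrass function times a cutoff. Let $\tilde\psi$ have Fourier transform $i\operatorname{sgn}(\xi)\hat\psi$. The Hilbert transform of a compactly supported $\kappa$-Hölder function is $\kappa$-Hölder (the Plemelj–Privalov theorem [17]), so $\tilde\psi\in C^k$. The kernel formula shows that $(1-\chi)\tilde\psi\in W^{n,2}$ for all $n$.

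Use one neuron with $\sigma=\psi$, starting at $\theta_0=(a,w,b,b_{\rm out})=(1,1,0,0)$. The columns $\psi,x\psi',\psi',\chi$ of $J(\theta_0)$ are linearly independent on $\Omega$. Indeed, in a linear relation the coefficient of $\chi$ vanishes, as one sees at $x<0$. A nontrivial equation $\beta_0\psi+(\beta_1+\beta_2x)\psi'=0$ has no nonzero compactly supported solution, by ODE uniqueness on either side of the zero of $\beta_1+\beta_2x$.

We can therefore choose $u_1\in C_c^\infty(\Omega)$ such that $u=\chi\tilde\psi+u_1$ satisfies $J(\theta_0)^Tu=(0,0,1,0)$. Set $f_{\rm target}=\psi-c_1(\tilde\psi+u_1)$, so that $r=c_1u$ initially. Since $J(\theta_0)$ is injective, $\|h(\cdot,\theta)-\psi\|$ has a positive minimum on a small sphere around $\theta_0$. For small $c_1>0$, the loss on that sphere exceeds $L(0)$. Hence the trajectory is bounded.

At $t=0$ we have $\dot h=-2c_1\psi'$ and $\dot L=-4c_1^2$. The output ratio is $\|Q_\eta\psi'\|/\|\psi'\|$, and the loss ratio is
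$$|\langle Q_\eta u,\psi'\rangle|=2\pi\int_{|\xi|>\eta}|\xi||\hat\psi|^2d\xi+O(\eta^{-n})\qquad\text{for every }n.$$
For fixed $\eta$, both ratios are continuous in $t$. Either proposed bound would thus hold at $t=0$. Summing over dyadic frequencies would give $\psi\in W^{k+2\kappa,2}$, a contradiction. ∎

### 4.2 F-Principle: Intermediate Stage (Theorem 2)

*Proof of Theorem 2(a).* This is the argument of [1] with the envelope retained. Let $M$ be the maximum of $L$ on $[T_1,T_2]$. The denominator of $\mathcal R_\eta$ is at least $M-L(T_2)\ge M/2$. Since $|\dot L_\eta^+|\le2\sqrt M\,\mathcal E(\eta)|\dot\theta|$ and $\int_{T_1}^{T_2}|\dot\theta|^2dt\le\tilde L_\rho(T_1)$, the numerator is at most
$$2\sqrt M\,\mathcal E(\eta)\sqrt{(T_2-T_1)\tilde L_\rho(T_1)}.$$
The residual is uniformly bounded, so Assumption 4 gives $\tilde L_\rho\le CL$. This proves (6). It follows that $1/\tau(\eta)\le C\mathcal E(\eta)^2$, and Lemma 2 gives (5). ∎

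The example needs three lemmas. The first builds a valley in the loss along which the error is a finite difference. The second shows that the gradient flow follows this valley. The third chooses the function being differenced.

Call $\psi\in C^k(\mathbb R)$ a *profile* if it is supported in $[0,\frac18]$ and $\|\psi\|_{C^2}\le1$. For an integer $q\ge1$, write
$$\Delta_\delta^q\psi(x)=\sum_{i=0}^q(-1)^{q-i}\binom qi\psi(x+i\delta).$$

**Lemma 3.** *For every $q\ge1$, there are constants $c_0>0$, $C_0\ge1$ and a smooth curve $\Gamma$ in parameter space, with $|\Gamma'|\ge1$, that have the following property. For every profile $\psi$, there are a $C^k$ activation and a $C^k$ target for the network with $q+2$ neurons such that, with $\theta^*=\Gamma(0)$:*

1. *$r(\cdot,\Gamma(\delta))=\Delta_\delta^q\psi$ for small $\delta$;*
2. *$\|J(\theta^*)v\|\ge c_0|v|$ for $v\perp\Gamma'(0)$, and $\sup_x|\nabla_\theta h(x,\theta^*)|\le C_0$;*
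3. *for every $v$, there are $|\beta_i|\le C_0|v|$ such that $J(\theta^*)v-\beta_0\psi-(\beta_1+\beta_2x)\psi'\in C_c^\infty$.*

*Proof.* We may give each neuron its own activation $\sigma_i$, provided that the preactivations stay in $(-1,1)$ on the support of $\chi$. Indeed, choose one $\sigma$ with $\sigma(z+10i)=\sigma_i(z)$ for $|z|\le1$, and translate the $i$-th bias by $10i$. This does not change the gradient flow.

Consider the points of the plane
$$p_i=(0,i)\quad(0\le i\le q),\qquad p_{q+1}=(1,-1),\qquad p_{q+2}=(-1,-2).$$
Join them by the following oriented edges $e$, each carrying a number $\mu_e$, where $0\le i\le q$:
$$\mu_{(i,q+1)}=\frac1{i+1},\qquad\mu_{(i,q+2)}=-\frac1{i+2},\qquad\mu_{(q+1,q+2)}=-2.$$
The $\mu_e$ are distinct and nonzero, and
$$(1,\mu_e)\cdot(p_i-p_j)=0\qquad\text{for every edge }e=(i,j).\tag{11}$$

Put $n_i=(-1)^{q-i}\binom qi$ for $i\le q$, and $n_{q+1}=n_{q+2}=0$. Define
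$$\sigma_i(z)=n_i\psi(z)+\sum_{e\text{ leaving }i}\exp(\mu_ez)-\sum_{e\text{ entering }i}\exp(\mu_ez).$$
The neurons are $i=1,\dots,q+2$, and the target is $-\sigma_0$. Write $a_i=\exp(u_i)$, and set $u_0=b_0=0$, $w_0=1$. Then
$$\begin{aligned}h^{(2)}-f_{\rm target}={}&b_{\rm out}+\sum_{i=0}^qn_i\exp(u_i)\,\psi(w_ix+b_i)\\&+\sum_{e=(i,j)}\Big[\exp\big(u_i+\mu_e(w_ix+b_i)\big)-\exp\big(u_j+\mu_e(w_jx+b_j)\big)\Big].\end{aligned}\tag{12}$$

Define $\Gamma(\delta)$ by $(u_i,b_i)=\delta p_i$, $w_i=1$ and $b_{\rm out}=0$. By (11), every bracket in (12) vanishes on $\Gamma$. What remains is $\Delta^q_\delta\psi$, which is supported in $\Omega$ for small $\delta$. This proves item 1. Differentiating (12) gives item 3 and the upper bound in item 2.

Let $v$ have components $\tilde b_{\rm out}$, $\tilde w_i$ and $\tilde p_i=(\tilde u_i,\tilde b_i)$, with $\tilde w_0=0$ and $\tilde p_0=0$. On $(-\frac14,0)$, where $\psi$ vanishes,
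$$J(\theta^*)v=\tilde b_{\rm out}+\sum_{e=(i,j)}\big[(1,\mu_e)\cdot(\tilde p_i-\tilde p_j)+\mu_e(\tilde w_i-\tilde w_j)x\big]\exp(\mu_ex).\tag{13}$$
Suppose that (13) is zero. The functions $1$, $\exp(\mu_ex)$ and $x\exp(\mu_ex)$ are linearly independent, and the graph is connected. Hence $\tilde b_{\rm out}=0$, all $\tilde w_i=0$, and the $\tilde p_i$ satisfy (11).

The edge $(0,q+1)$ shows that $\tilde p_{q+1}$ is parallel to $p_{q+1}$. After subtracting a multiple of $\Gamma'(0)$ from $v$, we may assume $\tilde p_{q+1}=0$. The edges from $0$ and $q+1$ to $q+2$ make $\tilde p_{q+2}$ orthogonal to two independent vectors, so it vanishes. The two edges at each remaining vertex then give $\tilde p_i=0$.

Thus the kernel of (13) is exactly $\mathbb R\Gamma'(0)$. Since (13) does not involve $\psi$, item 2 holds with $c_0$ depending only on $q$. ∎

From now on, write $g=\Delta^q_\delta\psi$ and $\varepsilon=\|g\|$. Both depend on $\delta$.

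**Lemma 4.** *For every $q\ge1$ and $K\ge1$, there is $\gamma_0>0$ with the following property. Suppose that a profile satisfies*
$$\varepsilon>0,\qquad\delta\langle g,\partial_\delta g\rangle\ge\varepsilon^2/K,\qquad\delta\|\partial_\delta g\|\le K\varepsilon\qquad\text{for small }\delta>0,\tag{14}$$
*and that*
$$\gamma:=\limsup_{\delta\downarrow0}\Big(\frac{\|g\|_{L^1}}\varepsilon+\frac\varepsilon\delta\Big)<\gamma_0.$$
*Then, for a nonempty open set of initializations, the network of Lemma 3 satisfies $\theta(t)=\Gamma(\delta(t))+y(t)$, where $\delta(t)\downarrow0$ and*
$$|y|\le\varepsilon,\qquad\|r\|\asymp\varepsilon,\qquad-\dot\delta\asymp\varepsilon^2/\delta,\qquad|\nabla L|\ge c\,\varepsilon^2/\delta.\tag{15}$$
*If $\gamma=0$, then also $\|r-g\|=o(\varepsilon)$ as $t\to\infty$.*

*Proof.* Near $\theta^*$, use the tubular coordinates $\theta=\Gamma(\delta)+y$ with $y\perp\Gamma'(\delta)$. Write $J=J(\theta)$. By Lemmas 1 and 3, in a small tube we have $|\nabla_\theta h|\le2C_0$, $\|Jy\|\ge c_0|y|/2$, and
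$$\|r-g\|\le2C_0|y|,\qquad r=g+Jy+O(|y|^2),\qquad J\Gamma'=\partial_\delta g+O(|y|),\tag{16}$$
with the errors measured in $L^2$.

Put $Y=|y|/\varepsilon$ and $Y_0=1/(8C_0K^2)$. We show that the open set
$$\mathcal U=\{0<\delta<\delta_0,\ Y<Y_0\}$$
is invariant when $\delta_0$ is small. Where $0<\delta<\delta_0$ and $Y\le Y_0$, we have $\|r-g\|\le\varepsilon/(4K^2)$, and therefore
$$|\langle r,J\Gamma'\rangle-\langle g,\partial_\delta g\rangle|\le\frac{\varepsilon^2}{4K\delta}+O(\varepsilon^2).$$
For small $\delta_0$, this gives
$$\frac{\varepsilon^2}{2K\delta}\le\langle r,J\Gamma'\rangle\le\frac{2K\varepsilon^2}\delta.$$
Differentiating $y\cdot\Gamma'(\delta)=0$ along the flow yields
$$\dot\delta=-\frac{2\langle r,J\Gamma'\rangle}{|\Gamma'|^2-y\cdot\Gamma''}.$$
The denominator is bounded and at least $\frac12$, and $\Gamma'\cdot\nabla L=2\langle r,J\Gamma'\rangle$. So (15) holds in this region. Moreover,
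$$|\dot\varepsilon|/\varepsilon\le K|\dot\delta|/\delta\le8K^2(\varepsilon/\delta)^2.$$

For the normal component, (16) gives
$$\frac12\frac d{dt}|y|^2=y\cdot\dot\theta=-2\langle r,Jy\rangle\le-\frac{c_0^2}4|y|^2+4C_0\|g\|_{L^1}|y|.$$
Set $\gamma_0=\min\{c_0/(8K),\ c_0^2Y_0/(64C_0)\}$. Decrease $\delta_0$ so that $\|g\|_{L^1}/\varepsilon+\varepsilon/\delta<\gamma_0$ on $(0,\delta_0)$. Then
$$\frac12\frac d{dt}Y^2\le-\frac{c_0^2}8Y^2+4C_0\frac{\|g\|_{L^1}}\varepsilon Y,\tag{17}$$
and the right side is negative at $Y=Y_0$.

The variable $\delta$ decreases, and it stays positive because $|\dot\delta|\le C\delta$. Hence $\mathcal U$ is invariant. Since $\varepsilon^2/\delta$ is positive and continuous on $(0,\delta_0)$, we have $\delta\to0$. If $\gamma=0$, the last term of (17) tends to zero. Then $Y\to0$, and (16) gives the final assertion. ∎

**Lemma 5.** *Let $S$ be regularly varying of index $\nu$ and satisfy (5). Put*
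$$s=1+\nu/2,\qquad q=\lfloor s\rfloor+1,\qquad\alpha(\lambda)=\lambda^{-1}S(\lambda)^{-1/2}.$$
*There is a profile $\psi$ with the following properties.*

1. *Condition (14) holds for some $K$, $\gamma=0$, and $\varepsilon\asymp\alpha(1/\delta)$ as $\delta\downarrow0$.*
2. *For small $\delta$ and all $M\ge1$, $\displaystyle\int_{\delta|\xi|\notin[1/M,M]}|\hat g|^2d\xi\le CM^{-c}\varepsilon^2$.*
3. *The network of Lemma 3 satisfies $\|Q_\eta\nabla_\theta h\|\le CS(\eta)^{-1/2}$ for large $\eta$, uniformly for $\theta$ near $\theta^*$.*

*Proof.* Condition (5) forces $\nu\ge2k-2$, so $s\ge k\ge2$. The profile will be a sum of wave packets with disjoint supports. Their frequencies must be spaced closely enough that the valley has no local minima.

*Step 1: the frequencies.* Let $P(z)=(e^{2\pi iz}-1)^q$, so that $\hat g(\xi)=P(\delta\xi)\hat\psi(\xi)$. Put $D=|P|^2$ and $F(z)=z^{1-2s}D'(z)$ for $z>0$. The function $u\mapsto F(e^u)$ is continuous and decays exponentially at both ends. Integration by parts gives
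$$\int_0^\infty F(z)\frac{dz}z=2s\int_0^\infty z^{-2s-1}D(z)\,dz>0.$$
As $B\downarrow1$, the Riemann sums $\log B\sum_{i\in\mathbb Z}F(B^iz)$ converge to this integral uniformly in $z$. Fix $B>1$ such that
$$\inf_{1\le z\le B}\ \sum_{i\in\mathbb Z}F(B^iz)>0.\tag{18}$$
Set $\lambda_j=B^j$ and $\alpha_j=\alpha(\lambda_j)$. By regular variation and (5),
$$\alpha_{j+1}/\alpha_j\to B^{-s},\qquad\sum_j\alpha_j^2\lambda_j^{2k}<\infty.\tag{19}$$

*Step 2: the profile.* Every convergent positive series is of smaller order than some other convergent one. So we can choose summable lengths $d_j\ge j^{-2}$ with $\alpha_j^2\lambda_j^{2k}/d_j\to0$. For $j_0$ large, place consecutive intervals of lengths $d_j$, $j\ge j_0$, inside $[0,\frac18]$, and let $x_j$ be their centers. Fix a real $\varphi\in C_c^\infty(-\frac14,\frac14)$ with $\|\varphi\|^2=2$, and define
$$\psi=\sum_{j\ge j_0}\psi_j,\qquad\psi_j(x)=\frac{\alpha_j}{\sqrt{d_j}}\,\varphi\Big(\frac{x-x_j}{d_j}\Big)\cos(2\pi\lambda_jx).$$
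Since $d_j\lambda_j\to\infty$, we have $\|\psi_j\|_{C^k}\le C\alpha_j\lambda_j^k/\sqrt{d_j}\to0$. The supports are disjoint, so the series converges in $C^k$. For $j_0$ large, $\psi$ is a profile.

We also have $\|\psi_j\|_{(m)}\le C_m\alpha_j\lambda_j^m$ for integers $m\ge0$, and hence for all real $m\ge0$ by Hölder's inequality. The transform $\hat\psi_j$ is a sum of two bumps, of width $1/d_j=o(\lambda_j)$, centered at $\pm\lambda_j$. Consequently, for every even continuous $A$ of polynomial growth,
$$\alpha_j^{-2}\int A(z\xi/\lambda_j)|\hat\psi_j(\xi)|^2d\xi\to A(z)\qquad(j\to\infty),\tag{20}$$
locally uniformly in $z$.

*Step 3: upper bounds.* Fix $s'\in(s,q)$. Given a small $\delta$, choose $n$ with $z:=\lambda_n\delta\in[1,B)$. Let $A$ be any multiplier with $|A(u)|\le C\min(|u|,|u|^{s'})$. Since $1<s<s'$, (19) gives
$$\|A(\delta\,\cdot)\hat\psi_j\|\le C\alpha_j\min\big(\lambda_j\delta,(\lambda_j\delta)^{s'}\big)\le C\alpha_nB^{-c|j-n|}.\tag{21}$$
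This applies to $P(u)$, $uP'(u)$, $uP(u)$ and $|u|^{s'-q}P(u)$. Summing over $j$, we obtain
$$\varepsilon+\delta\|\partial_\delta g\|+\big\||\delta\xi|\,\hat g\big\|+\big\||\delta\xi|^{s'-q}\hat g\big\|\le C\alpha_n.\tag{22}$$

*Step 4: the lower bound.* Fix an integer $I$. By (21), the packets with $|j-n|>I$ contribute at most $C\alpha_nB^{-cI}$ in norm to $g$ and to $\delta\partial_\delta g$. For small $\delta$, the functions $\Delta_\delta^q\psi_j$ with $|j-n|\le I$ have disjoint supports, since $q\delta<d_j/4$. Using (19) and (20),
$$\begin{aligned}\delta\langle g,\partial_\delta g\rangle&=\frac12\sum_{|j-n|\le I}\int\delta\xi\,D'(\delta\xi)|\hat\psi_j|^2d\xi+O(\alpha_n^2B^{-cI})\\&=\frac{\alpha_n^2}2\Big[z^{2s}\sum_{|i|\le I}F(B^iz)+o(1)+O(B^{-cI})\Big].\end{aligned}$$
Here $o(1)\to0$ as $\delta\to0$ with $I$ fixed, and the $O$-constant does not depend on $I$. Taking $I$ large and using (18), we get $\delta\langle g,\partial_\delta g\rangle\ge c\alpha_n^2$.

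With (22) and the Cauchy–Schwarz inequality, this gives $\varepsilon\asymp\alpha_n\asymp\alpha(1/\delta)$ and (14). Item 2 follows from the last two terms of (22). The same splitting gives
$$\|g\|_{L^1}\le C\alpha_n\Big[\Big(\sum_{|j-n|\le I}d_j\Big)^{1/2}+B^{-cI}\Big],$$
so $\|g\|_{L^1}=o(\varepsilon)$. Also $\varepsilon/\delta\asymp S(1/\delta)^{-1/2}\to0$. Hence $\gamma=0$, which completes item 1.

*Step 5: the envelope.* In (12), the exponentials and the output bias contribute to $\|Q_\eta\nabla_\theta h\|$ an amount that decays faster than any power of $\eta$. The packet $\psi_j$ contributes to $\nabla_\theta h$ a function with $L^2$ norm at most $C\alpha_j\lambda_j$ and $W^{q,2}$ norm at most $C\alpha_j\lambda_j^{q+1}$. By (1), and by the second inequality of (21) with $\delta=1/\eta$, the total contribution of the packets is at most
$$C\eta\sum_j\alpha_j\min\big(\lambda_j/\eta,(\lambda_j/\eta)^{q+1}\big)\le C\eta\,\alpha(\eta)=CS(\eta)^{-1/2}.$$
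This proves item 3. ∎

*Proof of Theorem 2(b).* Apply Lemmas 3 and 4 to the profile of Lemma 5. The network has $q+2=\lfloor\nu/2\rfloor+4$ neurons, and $\theta(t)\to\theta^*$, where the loss vanishes.

Put $\lambda(t)=1/\delta(t)$. By (15),
$$\dot\lambda/\lambda\asymp\varepsilon^2/\delta^2\asymp1/S(\lambda).$$
Karamata's theorem gives $t\asymp S(\lambda(t))$. Since $L\asymp\alpha(\lambda)^2$, this proves (7). Localization at $\lambda(t)$ follows from $\|r-g\|=o(\varepsilon)$ and item 2 of Lemma 5. Item 3 and (6) give $\tau(\eta)\ge cS(\eta)$.

For the upper bound on $\tau$, fix $M$ such that $L^-_{\lambda(t)/M}\le L/4$ for all large $t$. Given a large $\eta$, define $T_1$ and $T_2$ by $\lambda(T_1)=M\eta$ and $L(T_2)=\frac12L(T_1)$. Then
$$L_\eta^+(T_1)-L_\eta^+(T_2)\ge\tfrac34L(T_1)-\tfrac12L(T_1)=\tfrac12\int_{T_1}^{T_2}|\dot L|\,dt,$$
so $\mathcal R_\eta(T_1,T_2)\ge\frac12$. By (7) and the monotonicity of $\lambda$, we have $L(T_2)/L(T_1)\le CT_1/T_2$. Therefore
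$$\tau(\eta)\le T_2\le CT_1\le CS(M\eta)\le CS(\eta).\qquad∎$$

**Corollary 1.** *Let $\Psi(T,\eta)\ge0$ be nondecreasing in $T$, and suppose that $\Psi(A\eta^{2k-2},\eta)\to0$ as $\eta\to\infty$ for every $A>0$. There is a test problem with $k+3$ neurons in which no constant $C$ gives $\mathcal R_\eta(T_1,T_2)\le C\Psi(T_2-T_1,\eta)$ for all $\eta$ and all halving periods.*

In particular, (4) becomes false if either factor is replaced by a fixed function of smaller order.

*Proof.* Choose $\eta_n\uparrow\infty$ with $\Psi(n^4\eta_n^{2k-2},\eta_n)\le1/n$, and put
$$Z(\eta)=\sum_{n\ge1}n^{-3}\exp\big(-|\log(\eta/\eta_n)|/n\big),\qquad S(\eta)=\eta^{2k-2}/Z(\eta).$$
For each $n_0$, the terms with $n<n_0$ are $o(Z(\eta))$. When $\eta$ is multiplied by $a>1$, each other term changes by a factor between $a^{-1/n_0}$ and $a^{1/n_0}$. Hence $S$ is regularly varying of index $2k-2$. It satisfies (5), since $\int_1^\infty Z\,d\eta/\eta\le\sum2n^{-2}$.

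Theorem 2(b) gives $\tau(\eta_n)\le Cn^3\eta_n^{2k-2}$. For large $n$, there is therefore a halving period with $\mathcal R_{\eta_n}\ge\frac12$ and $\Psi(T_2-T_1,\eta_n)\le1/n$. ∎

### 4.3 F-Principle: Final Stage (Theorem 3)

We begin with the upper bounds. Fast convergence keeps $\theta$ so close to its limit that the error is governed by a Taylor polynomial, whose coefficients span a fixed finite-dimensional space.

*Proof of Theorem 3(a) and (c).* In (a), put $s=k$. We first show that, under any of the hypotheses,
$$\int_t^\infty|\dot\theta|\le CL_\rho(t)^{1/(2s)}.\tag{23}$$
Under (8), the loss tends to zero, and (23) follows by integrating $|\dot\theta|=|\dot L_\rho|/|\nabla L_\rho|$.

Under the decay hypothesis, let $t_j$ be the time at which the loss equals $E_j=2^{-j}L_\rho(t)$. Then $t_{j+1}\le CE_j^{-(s-1)/s}$. By the Cauchy–Schwarz inequality,
$$\int_{t_j}^{t_{j+1}}|\dot\theta|\le(t_{j+1}E_j)^{1/2}\le CE_j^{1/(2s)}.$$
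Summing over $j$ proves (23).

Thus $\theta(t)$ converges to some $\theta^*$ with $r_\rho(\cdot,\theta^*)=0$, and $\delta:=|\theta-\theta^*|$ satisfies
$$\delta^s\le C\|r_\rho\|.\tag{24}$$
Let $n=\lfloor s\rfloor$, and let $\Pi(\theta)$ be the Taylor polynomial of $r_\rho$ of degree $n$ at $\theta^*$. Its coefficients span a finite-dimensional space $\mathcal V\subset W^{k-n,2}$.

In (a), the function $h^{(H)}$ is jointly $C^k$. So $\|r_\rho-\Pi\|=o(\delta^k)=o(\|r_\rho\|)$, and the distance from $r_\rho/\|r_\rho\|$ to $\mathcal V$ tends to zero. The set $\{r_\rho/\|r_\rho\|:t\ge0\}$ is therefore precompact in $L^2$. Since $Q_\eta\to0$ uniformly on compact sets, (9) follows.

In (c), interpolating between the two bounds of Lemma 1 gives
$$\|\nabla_\theta^nh_\rho(\cdot,\theta)-\nabla_\theta^nh_\rho(\cdot,\theta^*)\|_{(k-s)}\le C|\theta-\theta^*|^{s-n}\qquad(|\theta|\le R).$$
Taylor's formula with integral remainder then yields
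$$\|r_\rho-\Pi\|_{(k-s)}\le C\delta^s,\qquad\|\nabla_\theta(r_\rho-\Pi)\|_{(k-s)}\le C\delta^{s-1}.$$
Both $\Pi(\theta(t))$ and its time derivative lie in $\mathcal V$, where all norms are equivalent. Hence
$$\|r_\rho\|_{(k-s)}\le C\big(\|r_\rho\|+\delta^s\big),\qquad\|\dot h_\rho\|_{(k-s)}\le C\big(\|\dot h_\rho\|+\delta^{s-1}|\dot\theta|\big).\tag{25}$$
The first inequality, with (24) and (1), proves (10). Under (8), we also have $\delta^{s-1}\le CL_\rho^{(s-1)/(2s)}\le C|\dot\theta|/\|r_\rho\|$. Therefore
$$\delta^{s-1}|\dot\theta|\le C|\dot L_\rho|/\|r_\rho\|\le C\|\dot h_\rho\|,$$
and the second inequality in (25) gives the bound on $Q_\eta\dot h_\rho$. Finally, if $s=1$, then $\|r_\rho\|+\|\dot h_\rho\|\le C|\dot\theta|$, so
$$|\dot L^+_{\rho,\eta}|\le2\|Q_\eta r_\rho\|\|Q_\eta\dot h_\rho\|\le C\eta^{2-2k}|\dot\theta|^2=C\eta^{2-2k}|\dot L_\rho|.\qquad∎$$

In the next example the input weight tends to zero, so the neuron magnifies ever smaller neighborhoods of one point of its activation. We encode the prescribed frequencies in those neighborhoods.

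*Proof of Theorem 3(b).*

*Step 1: the activation.* For $1\le U_1<U_2<\cdots\to\infty$, put
$$\omega(u)=\sum_{n\ge1}2^{-n}e^{-u/U_n}\qquad(u\ge0).$$
Then $\omega\downarrow0$ and $|\omega^{(i)}|\le\omega$ for all $i$. Any finitely many terms are $o(\omega)$, so $\omega(u+v)/\omega(u)\to1$ as $u\to\infty$ for each $v$. Since $\omega\ge2^{-n}/e$ on $[0,U_n]$, letting $U_n$ grow fast enough ensures that
$$\omega(t^2)^{-3}\le G(t)\qquad\text{for large }t.\tag{26}$$

Let $\Lambda_0\ge1$ and $u_0$ be large constants, to be chosen in terms of $k$, $\chi$ and $\omega$ only. Choose a smooth $\Lambda:[0,\infty)\to[\Lambda_0,\infty)$ and points $u_0<u_1<\cdots\to\infty$ such that
$$\Lambda(u_j)=\Lambda_0\eta_j\ \ (j\ge1),\qquad|\Lambda^{(i)}|\le1\ \ (1\le i\le k),\qquad\omega\Lambda^k\to0.$$
To do this, keep $\Lambda$ at $\Lambda_0\eta_j$ until $\omega\cdot(\Lambda_0\eta_{j+1})^k\le1/j$, then move it slowly and monotonically to $\Lambda_0\eta_{j+1}$.

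Let $\Phi'=\Lambda$. Take $\sigma$ odd, smooth away from $0$, and such that
$$\sigma(z)=z^k\omega(u)\sin\Phi(u),\qquad u=\log(1/z),\quad0<z\le1.$$
For $n\le k$ we have $|\sigma^{(n)}(z)|\le Cz^{k-n}\omega(u)\Lambda(u)^n$, which tends to zero with $z$. Hence $\sigma\in C^k$.

*Step 2: the loss.* Take the target $0$. The plane $b=b_{\rm out}=0$ is invariant, because there $r$ is odd, while the derivatives of $h$ in both biases are even. On this plane, for $w>0$,
$$L=a^2E(w),\qquad E(w)=\int\sigma(wx)^2\chi^2dx,\qquad wE'(w)=-\int\sigma(wx)^2(x\chi^2)'dx.$$

Write $w=e^{-u}$. For $v\ge0$, the ratio $\Lambda(u+v)/\Lambda(u)$ lies between $(1+v)^{-1}$ and $1+v$. If $|A(v)|+|A'(v)|\le e^{-v}$, one integration by parts therefore gives
$$\Big|\int_{v_0}^\infty A(v)e^{in\Phi(u+v)}dv\Big|\le\frac C{\Lambda(u)}\qquad(v_0\ge0,\ n=1,2),\tag{27}$$
with an absolute constant $C$.

Substitute $x=e^{-v}$ and use $2\sin^2\Phi=1-\cos2\Phi$. For fixed $p\in C^1[0,1]$, dominated convergence and (27) give
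$$\int_0^1\sigma(wx)^2p(x)\,dx=\frac{w^{2k}\omega(u)^2}2\Big[\int_0^1x^{2k}p\,dx+o(1)+O(\Lambda_0^{-1})\Big]\qquad(u\to\infty).$$
The bounds on the errors depend only on $k$, $p$ and $\omega$. Apply this to $p=\chi^2$ and $p=-(x\chi^2)'$, noting that $-\int_0^1x^{2k}(x\chi^2)'dx=2k\int_0^1x^{2k}\chi^2dx>0$. For $\Lambda_0$ and $u_0$ large, we obtain
$$E(w)\asymp wE'(w)\asymp w^{2k}\omega(u)^2\qquad(u\ge u_0),\tag{28}$$
with constants depending only on $k$ and $\chi$.

*Step 3: the rate.* Start at $a=1$, $w=e^{-u_0}$. The equations are $\dot a=-2aE$ and $\dot w=-a^2E'$. Thus $a$ and $w$ decrease, and $d(a^2)/dw=4E/E'\le Cw$. For $u_0$ large, $a^2$ stays in $[\frac12,1]$. Hence $-\dot w\asymp w^{2k-1}\omega(u)^2$. It follows that $w\downarrow0$, that $\theta(t)$ converges, and that $u(t)\le u_0+Ct$.

Since $\omega$ is decreasing, integration gives $t\le Cw^{2-2k}\omega(u)^{-2}$. With (28), this yields, for large $t$,
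$$t^kL^{k-1}\le C\omega(u)^{-2}\le C\omega(t^2)^{-2}.$$
By (26) and $\omega\to0$, we conclude that $L(t)\le G(t)\,t^{-k/(k-1)}$ for large $t$.

*Step 4: localization.* The error is $r=a\chi(x)\sigma(wx)$, and $\|r\|\asymp w^k\omega(u)$. The bound on $\sigma'$ gives $\|\partial_xr\|\le C\Lambda(u)\|r\|$. Since $r$ is odd, it has the compactly supported primitive $-\int_{|x|}^1r$. By (27), this primitive is bounded by $C\|r\|/\Lambda(u)$. Plancherel's theorem now gives
$$L^-_{\Lambda(u)/M}+L^+_{M\Lambda(u)}\le CM^{-2}L.$$
Take $\lambda(t)=\Lambda(u(t))/\Lambda_0$, and define $t_j$ by $u(t_j)=u_j$. ∎

For the last part we return to the network of Lemma 3, now with a difference of low order.

*Proof of Theorem 3(d).* Lemma 5 with $S(\eta)=\eta^{2k-2}\log^2(2\eta)$ gives a profile with $\|\Delta_\delta^{k+1}\psi\|\asymp\delta^k/\log(1/\delta)$. If $\psi$ belonged to $W^{k+\kappa,2}$ with $0<\kappa<1$, this norm would be $O(\delta^{k+\kappa})$. Hence
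$$\psi\notin W^{k+\kappa,2}\qquad\text{for every }\kappa>0.\tag{29}$$
By rescaling its argument and its amplitude, we may make the support of $\psi$ and the norm $\|\psi'\|$ as small as we wish.

Use this profile in Lemma 3 with $q=s$. As $\delta\to0$, we have, uniformly in $x$,
$$g=\delta^s\big(\psi^{(s)}+o(1)\big),\qquad\partial_\delta g=s\,\Delta_\delta^{s-1}\psi'(\cdot+\delta)=s\delta^{s-1}\big(\psi^{(s)}+o(1)\big).$$
Thus (14) holds with $K=2s$, and $\gamma\le|\operatorname{supp}\psi|^{1/2}+\|\psi'\|$. The constants $\gamma_0$ and $C_0$ do not depend on $\psi$, so we can arrange $\gamma<\gamma_0$ and $\|\psi'\|<1/(2C_0)$. Lemma 4 applies. It gives $L\asymp\delta^{2s}$ and $|\nabla L|\ge c\delta^{2s-1}$, which is (8).

Along some sequence of times tending to infinity, $y/\varepsilon\to v$ with $|v|\le1$. By (16),
$$r/\varepsilon\to r_\infty:=\psi^{(s)}/\|\psi^{(s)}\|+J(\theta^*)v\qquad\text{in }L^2.$$
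Suppose that (10) holds with a larger exponent. Then $r_\infty\in W^{k-s+\kappa,2}$ for some $0<\kappa<1$.

If $s\ge2$, then $J(\theta^*)v\in W^{k-1,2}\subset W^{k-s+\kappa,2}$. So $\psi^{(s)}\in W^{k-s+\kappa,2}$, which contradicts (29). If $s=1$, item 3 of Lemma 3 gives
$$\big(\|\psi'\|^{-1}+\beta_1+\beta_2x\big)\psi'\in W^{k-1+\kappa,2}.$$
The affine factor does not vanish on $[0,\frac18]$, so this also contradicts (29).

It remains to prove the other assertions for $s=1$. The kernel of (13) is $\mathbb R\Gamma'(0)$, and $J(\theta^*)\Gamma'(0)=\psi'\ne0$. Hence $J(\theta^*)$ is injective, and the Hessian $2J(\theta^*)^TJ(\theta^*)$ is positive definite.

A bound $C\eta^{-m}$ on the loss ratio integrates over $[t,\infty)$ to $L_\eta^+\le C\eta^{-m}L$, so $m\le2k-2$. A bound $C\eta^{-m}$ on the output ratio gives, by (23),
$$\|Q_\eta r(t)\|\le C\eta^{-m}\int_t^\infty|\dot\theta|\le C\eta^{-m}\|r(t)\|,$$
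so $m\le k-1$. ∎

## References

1. T. Luo, Z. Ma, Z.-Q. J. Xu, Y. Zhang. Theory of the frequency principle for general deep neural networks. arXiv:1906.09235, 2019.
2. Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao, Z. Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. arXiv:1901.06523, 2019.
3. N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.
4. Z.-Q. J. Xu, Y. Zhang, T. Luo. Overview frequency principle/spectral bias in deep learning. arXiv:2201.07395, 2022.
5. R. Basri, D. Jacobs, Y. Kasten, S. Kritchman. The convergence rate of neural networks for learned functions of different frequencies. NeurIPS, 2019.
6. Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. IJCAI, 2021.
7. Y. Wang, Y. Gu. General frequency principle for linear approximation classes. arXiv:2610.41179, 2026.
8. S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301, 2023.
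9. Q. Zhai. Is the frequency principle always valid? arXiv:2508.17323, 2025.
10. W. Xu, S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034, 2023.
11. Q. Hong, J. W. Siegel, J. Xu. A priori analysis of stable neural network solutions to numerical PDEs. arXiv:2104.02903, 2021.
12. V. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25, 1999.
13. D. Yarotsky. Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089, 2024.
14. W. Whiteley. Some matroids from discrete applied geometry. *Contemporary Mathematics* 197, 1996.
15. S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.
16. N. H. Bingham, C. M. Goldie, J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.
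17. N. I. Muskhelishvili. *Singular Integral Equations*. Noordhoff, 1953.
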